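# Geometric ICA of Symmetric Unimodal Sources: Lower and Upper Bounds on the Number of Samples

Claude

*Autonomous unpublished manuscript*

**Geometric algorithms for independent component analysis (ICA) project every sample onto the unit sphere. Theis, Jung, Puntonet, and Lang (2003) argued that the number of samples must then grow exponentially with the dimension $d$. We ask how many projected samples the best algorithm needs. The sources are symmetric and unimodal, have bounded standardized densities and kurtoses, and lie at Hellinger distance at least $\delta$ from the gaussians. For fixed $\delta$, fixed accuracy, and large $d$, the answer is of order $d$. There is an exponential obstruction, but it weakens as the dimension grows. An explicit example forces every algorithm to use $\exp(c\min\{1/\delta,\,1/(d\delta^2)\})$ projected samples, although polynomially many unprojected samples suffice. For $d\ge C/\delta$, we prove a matching upper bound: at fixed accuracy, the logarithm of the optimal sample number is of order $\log d+1/(d\delta^2)$. The upper bounds concern samples, not running time.**

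## 1 Introduction

Independent component analysis (ICA) recovers an unknown matrix from samples of a linear mixture of independent sources. Comon (1994) deduced from the Darmois-Skitovich theorem that this is possible, up to scaling and permutation, if at most one source is gaussian. Later work has asked how many samples it takes. Auddy and Yuan (2025) showed that the optimal number is linear in the dimension under moment and kurtosis conditions. Sokol, Maathuis, and Falkeborg (2014) studied sources that approach a gaussian. These results use the complete samples.

Geometric ICA (Puntonet & Prieto, 1995), as formalized by Theis, Jung, Puntonet, and Lang (2003), keeps only the direction of each sample. In their section 11, Theis et al. count the samples in a small spherical cap and conclude that exponentially many are needed in high dimensions. This leaves open whether the cost is due to their algorithm or to the projection itself. The closest earlier results that we know are qualitative. Two nongaussian sources can have a uniformly distributed direction (Laha, 1958; Steck, 1958), but three or more cannot (Kotlarski, 1967; Letac, 1981). Mesters and Zwiernik (2024) identify mixtures that are multiplied by an independent random scale, under genericity conditions on their moments.

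We answer the question for symmetric unimodal sources with bounded standardized densities and kurtoses. If the sources keep a fixed distance $\delta$ from the gaussians, the exponential growth can be improved to linear growth, and no further (theorems 2 and 3). If $\delta$ is small, the projection does have an exponential cost (theorem 1). For $d\ge C/\delta$, we determine its exponent up to a constant factor (theorem 6). Additional sources reduce this cost. The lost scale of a sample can be inferred from $d$ sources to relative precision $d^{-1/2}$, so the projection hides only those features of a density that are finer than this.

## 2 Basics

Let $X=AS$, where $A\in\mathrm{Gl}(d)$, $d\ge2$, and $S$ has independent components. Put $\mathrm{pr}(x):=x/|x|$. An algorithm is called *geometric* if its input consists of independent samples of $\mathrm{pr}(X)$. This includes the ordinary geometric algorithm and FastGeo. For symmetric sources, identifying antipodal points loses no further information.

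We write $\mathrm{tv}$ for total variation distance and $H(f,g):=\|\sqrt f-\sqrt g\|_2$ for Hellinger distance, so that $\mathrm{tv}\le H$ and $H^2\le2\,\mathrm{tv}$. Distances between random vectors are distances between their laws. The distance visible to a geometric algorithm is
$$\rho(Y,Y'):=\mathrm{tv}(\mathrm{pr}(Y),\mathrm{pr}(Y'))\le \mathrm{tv}(Y,Y').$$
It is unchanged if one invertible matrix is applied to both vectors, or if either vector is multiplied by a positive constant. For a real random variable $x$, let $\Delta(x)$ be its Hellinger distance from the set of centered gaussians.

**Definition 1.** *Fix $K\ge6$. The class $\mathcal U_K$ consists of the random variables $x$ with finite variance $\sigma^2$ and an even density $f$, nonincreasing on $[0,\infty)$, such that $\sigma\sup f\le K$ and $Ex^4\le K\sigma^4$. The class $\mathcal S(d,\delta)$ consists of the vectors with $d$ independent components $S_i\in\mathcal U_K$ that have standard deviations in $[1/2,2]$ and satisfy $\Delta(S_i)\ge\delta$.*

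For $Q\in\mathrm{Gl}(d)$, put
$$\mathrm{err}(Q):=\inf_P\max_i|(PQ)^\top e_i-e_i|,$$
where $P$ runs through the products of a scaling and a permutation matrix. Thus $\mathrm{err}(\hat A^{-1}A)$ measures the largest cross talk in a source recovered with the estimate $\hat A$.

**Definition 2.** *$N(d,\delta,\varepsilon)$ is the least number of samples with which some geometric algorithm achieves $\mathrm{err}(\hat A^{-1}A)\le\varepsilon$ with probability at least $2/3$, for every $A\in\mathrm{Gl}(d)$ and $S\in\mathcal S(d,\delta)$.*

The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. Throughout, $0<\varepsilon\le1/10$ and $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small constant. Matrix norms are operator norms.

We use the Darmois-Skitovich theorem in the following form. If two linear forms in two independent variables are independent, and all four coefficients are nonzero, then both variables are gaussian, possibly degenerate. We also need four simple facts.

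**Lemma 1.** *Let $S$ have $d$ independent components in $\mathcal U_K$.*

*i. Every nonzero linear form in $S$ belongs to $\mathcal U_{2K}$.*

*ii. If the standard deviations of the $S_i$ differ by a factor of at most $\pi Kd$, then $\mathrm{tv}(S,gS)\le d^C\|g-I\|$ for all $g\in\mathrm{Gl}(d)$.*

*iii. If $Y$ has one or two components, all in $\mathcal U_{2K}$, then $\mathrm{Var}(\log|Y|)\le C$.*

*iv. A sequence in $\mathcal U_{2K}$ that converges weakly to a nondegenerate gaussian converges to it in Hellinger distance.*

**Proof.** (i) Convolution preserves symmetric unimodality (Wintner, 1938). The bound on the fourth moment follows by expansion. If independent variables have densities bounded by $K$, any combination of them with a unit coefficient vector has a density bounded by $\sqrt2K$ (Rudelson & Vershynin, 2015, theorem 1.2). Apply this to the standardized sources.

(ii) We may assume $\|g-I\|\le1/2$ and, by approximation, that the density $p$ of $S$ is smooth. Unimodality gives $\int|x_i\partial_ip|=1$ and, for $j\ne i$, $\int|x_j\partial_ip|\le2K\sigma_j/\sigma_i$. Hence $\|\mathrm{div}(p(x)Bx)\|_1\le d^C\|B\|$ for every matrix $B$. Along the path $g_t=I+t(g-I)$, the $L^1$ speed of the density of $g_tS$ is this norm with $B=g_t^{-1}(g-I)$. Integrate over $t\in[0,1]$.

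(iii) If $\sigma$ is the largest standard deviation of a component, then $P(|Y|<t\sigma)\le4Kt$ and $P(|Y|>t\sigma)\le2/t^2$.

(iv) The distribution functions are concave on $[0,\infty)$, so their derivatives converge at every $x\ne0$. Apply Scheffé's lemma. ∎

## 3 Lower Bounds

Suppose that $A$ is orthogonal and $\mathrm{err}(\hat A^{-1}A)\le1/10$. Then the rows of $\hat A^{-1}$, in some order, lie within $6^\circ$ of the lines spanned by the columns of $A$. Call two orthogonal matrices *separated* if a column of one makes an angle of more than $12^\circ$ with all column lines of the other. No estimate is correct for two separated matrices.

Our example consists of two gaussian densities with small ripples that are periodic in $\log|x|$. The projection integrates along rays and averages the ripples out. We use two different frequencies so that the product of the ripples is averaged out too. Oscillating perturbations are a standard source of lower bounds in deconvolution (Fan, 1991).

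**Theorem 1 (Cost of the Projection).** *For every $d\ge2$,*
$$N(d,\delta,\varepsilon)\ge\exp\Big(c\min\Big\{\frac1\delta,\frac1{d\delta^2}\Big\}\Big).$$

**Proof.** For large $\omega$ and $j=1,2$, let $S_j$ have a density proportional to
$$p_j(x):=e^{-x^2/2}+\frac1{4\omega}\,x^2e^{-x^2}\cos(j\omega\log|x|).$$
Let $S_3,\dots,S_d$ have the Laplacian density $e^{-|x|}/2$.

We first check that these sources are admissible. Since $|2-2x^2|e^{-x^2/2}\le2$, we have for $x>0$ and $\omega\ge1$
$$p_j'(x)\le xe^{-x^2/2}\Big(-1+\frac{2+2\omega}{4\omega}\Big)\le0.$$
Thus $p_j$ decreases to zero and is nonnegative. As $\omega\to\infty$, the supremum of the density of $S_j$ and its second and fourth moments tend to those of the standard gaussian.

Every centered gaussian $G$ satisfies $|E|G|^{i\theta}|=\cosh(\pi\theta/2)^{-1/2}$. So the function $\cos(j\omega\log|x|)$ has mean $O(e^{-c\omega})$ under every such gaussian. Its mean under the law of $S_j$ is at least $c/\omega$, because $\int x^2e^{-x^2}\cos^2(j\omega\log|x|)\,dx\to\sqrt\pi/4$. Hence $\Delta(S_j)\ge c_1/\omega$ for a constant $c_1>0$. We choose $\omega:=c_1/\delta$. Then $S\in\mathcal S(d,\delta)$ if $\delta_0$ is small.

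Let $\mu$ be the image under $\mathrm{pr}$ of the measure with density $p_1(x_1)p_2(x_2)\prod_{j\ge3}(e^{-|x_j|}/2)$. Define $\mu_0$ in the same way with $e^{-x^2/2}$ in place of both $p_j$; its mass is $2\pi$. Expanding the cosines writes the difference of the two densities as a combination, with coefficients at most $1/\omega$, of the eight terms
$$2^{2-d}\,|x_1|^{2|k_1|+ik_1\omega}\,|x_2|^{2|k_2|+2ik_2\omega}\,e^{-a(x)-b(x)}.$$
Here $(k_1,k_2)\in\{0,\pm1\}^2\setminus\{0\}$, $a(x)=\sum_{j\le2}(1+|k_j|)x_j^2/2$, and $b(x)=\sum_{j\ge3}|x_j|$.

In polar coordinates $x=tu$, the radial integral of such a term is
$$J(u)=\int_0^\infty t^{n+i\theta}e^{-a(u)t^2-b(u)t}\,dt,$$
where $n=d-1+2|k_1|+2|k_2|$ and $\theta=(k_1+2k_2)\omega$. Note that $|\theta|\ge\omega$, and that $a(u)>0$ for almost all $u$. For $0<\phi\le1/2$, Cauchy's theorem lets us turn the ray of integration through the angle $\phi\,\mathrm{sgn}\,\theta$. This gives
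$$|J(u)|\le e^{-\omega\phi}\int_0^\infty t^ne^{-a(u)t^2\cos2\phi-b(u)t\cos\phi}\,dt.$$
Now integrate over $u$ and return to Cartesian coordinates. Since $\cos2\phi\ge1/2$, the image of each term has total variation at most
$$Ce^{-\omega\phi}(\cos\phi)^{2-d}\le Ce^{-\omega\phi+d\phi^2}.$$
With $\phi=\min\{\omega/(2d),1/2\}$, we obtain
$$\|\mu-\mu_0\|\le\frac C\omega\exp\Big(-\frac14\min\Big\{\omega,\frac{\omega^2}d\Big\}\Big).\tag{3.1}$$

Normalizing the two measures changes only the constant. The measure $\mu_0$ is invariant under the rotation $R$ through $\pi/4$ in the first two coordinates. So $\rho(S,RS)$ obeys a bound of the form 3.1. The matrices $I$ and $R$ are separated. An algorithm that succeeds for both from $N$ samples must therefore have $N\rho(S,RS)\ge1/3$, which proves the theorem. ∎

The second bound is a standard application of Fano's inequality (Tsybakov, 2009). It holds for unprojected samples as well.

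**Theorem 2.** *$N(d,\delta,\varepsilon)\ge cd$.*

**Proof.** We may assume that $d$ is large. Take standard logistic sources, and write their joint density as $e^{-V}$. Their variance is $\pi^2/3$, and $\nabla^2V\le I/2$.

A random choice of signs gives $e^{cd}$ vectors $v=(0,\pm1,\dots,\pm1)/\sqrt{d-1}$ whose mutual inner products are at most $1/2$ in modulus. Consider the reflections $A_v:=I-(e_1-v)(e_1-v)^\top$. The first column of $A_v$ is $v$, and for $j\ge 2$ its $j$th column is $e_j+O(d^{-1/2})$. So these matrices are pairwise separated.

By Taylor's formula and integration by parts, the Kullback-Leibler divergence of $A_vS$ from $S$ is
$$E[V(A_vS)-V(S)]\le\mathrm{tr}(A_v-I)+\tfrac14E|(A_v-I)S|^2\le2.$$
Thus $N$ samples carry information at most $2N$ about a uniformly chosen $v$. Fano's inequality gives $N\ge cd$. ∎

## 4 Higher Dimensions

For fixed $\delta$, theorem 2 is sharp. It is attained by an algorithm that uses only the statistic underlying FastGeo, the distribution of an angle in a plane, but uses it for all planar projections.

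A *sector* is a set $\{x:|\langle u,x\rangle|\le|\langle w,x\rangle|\}$ with $u,w\in\mathbb R^d$. Let $\rho_2(Y,Y')$ be the supremum, over all sectors, of the difference between their probabilities under $Y$ and $Y'$. It has the same invariances as $\rho$.

**Algorithm 1.** *Given $\eta>0$, choose $\hat A\in\mathrm{Gl}(d)$ and $\hat S\in\mathcal S(d,\delta)$ such that all sector probabilities of $\hat A\hat S$ are within $\eta/2$ of the observed frequencies. Return $\hat A$.*

**Theorem 3 (Linearly Many Samples).** *For all $\delta$ and $\varepsilon$, there is $C'=C'(K,\delta,\varepsilon)$ such that $N(d,\delta,\varepsilon)\le C'd$ whenever $d\ge C'$.*

**Proof.** Sectors are Boolean combinations of four half-spaces, so their Vapnik-Chervonenkis dimension is at most $Cd$. With $Cd/\eta^2$ samples, all sector frequencies are therefore accurate to $\eta/2$ with probability at least $2/3$ (Devroye & Lugosi, 2001, chaps. 3–4). In that event, the choice in algorithm 1 is possible, and $\rho_2(\hat S,\hat A^{-1}AS)\le\eta$.

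It remains to show that $\mathrm{err}(Q)\to0$ along every sequence with
$$d\to\infty,\qquad S,T\in\mathcal S(d,\delta),\qquad\rho_2(S,QT)\to0.$$
We may assume that all sources have variance 1, since this changes the error by a factor of at most 4.

Let $\kappa$ be the condition number of $Q$, and take unit vectors with $|Q^\top u|=\kappa|Q^\top w|$. Suppose that $\kappa\to\infty$ along a subsequence. By lemma 1(i), the probability of the sector $|\langle u,x\rangle|\le\sqrt\kappa\,|\langle w,x\rangle|$ then tends to 1 under $S$ and to 0 under $QT$, which is impossible. So $\kappa$ is bounded. We scale $Q$ so that $\mathrm{tr}(QQ^\top)=d$.

Let $u$ be any bounded sequence of vectors. Choose $w$ such that $|w|$ and $|Q^\top w|$ tend to 1, while
$$\|w\|_\infty,\quad\|Q^\top w\|_\infty,\quad\langle u,w\rangle,\quad\langle Q^\top u,Q^\top w\rangle$$
tend to 0. A gaussian vector with covariance $I/d$ has these properties in probability, so such a choice exists.

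Then $\langle w,S\rangle$ is asymptotically a standard gaussian $G$, independent of $\langle u,S\rangle$. Indeed, the indices with $u_j^2>\|w\|_\infty$ contribute only $O(\|w\|_\infty)$ to $|w|^2$. On the other indices, Lyapunov's central limit theorem applies to both forms jointly, with limiting covariance 0. The same argument applies to $QT$.

Consequently, if $Z$ and $Z'$ are weak limits of $\langle u,S\rangle$ and $\langle u,QT\rangle$ along a subsequence, then $|Z|/|G|$ and $|Z'|/|G|$ have the same law. The characteristic function of $\log|G|$ has no zeros, and $Z,Z'$ are symmetric. Hence
$$Z\text{ and }Z'\text{ have the same law.}\tag{4.1}$$
The fourth moments are bounded, so variances pass to the limit. As $u$ was arbitrary, $\|QQ^\top-I\|\to0$.

Suppose that, along a subsequence, some row $q=Q^\top e_i$ stays away from all vectors $\pm e_j$. Then $q=\alpha q'+\beta q''$, where $q',q''$ are unit vectors with disjoint supports and $\alpha,\beta>0$ are bounded below. Define $v$ by $Q^\top v=\beta q'-\alpha q''$. Since $Q^\top v\perp q$ and $Q$ is asymptotically orthogonal, $v_i\to0$. So every weak limit of $(S_i,\langle v,S\rangle)$ has independent components.

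By equation 4.1 and the Cramér-Wold theorem, this is also the limit of
$$\big(\alpha\langle q',T\rangle+\beta\langle q'',T\rangle,\ \ \beta\langle q',T\rangle-\alpha\langle q'',T\rangle\big).$$
The Darmois-Skitovich theorem shows that the limit is gaussian. By lemma 1(iv), this contradicts $\Delta(S_i)\ge\delta$.

Thus the rows of $Q$ approach signed unit vectors uniformly. The rows are asymptotically orthogonal, so these vectors lie on distinct axes. Hence $\mathrm{err}(Q)\to0$. ∎

This argument gives no control of the dependence on $\delta$. The next four sections supply it.

## 5 Rotations in the Plane

We need a stable version of the Darmois-Skitovich theorem. Earlier results of this kind are given and reviewed by Mahvari and Kramer (2023). We prove the version needed here directly.

Let $\theta_0\le\pi/20$ be the positive absolute constant of lemma 5, whose proof does not depend on this section. A plane rotation is *mixing* if its angle is at distance at least $\theta_0$ from $\frac\pi2\mathbb Z$. In this section, $R$ is a mixing rotation, and each of $Y,Y'$ has two independent components in $\mathcal U_{2K}$. Let $D$ be the sum of the values of $\Delta$ on the four components.

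**Lemma 2.** *$D\le CH(Y,RY')$.*

**Proof.** Otherwise there is a sequence with $H/D\to0$, where $H:=H(Y,RY')$. In particular, $H\to0$. Scale $Y$ and $Y'$ together so that the largest of the four standard deviations is 1. Pass to a subsequence on which $R$ and the four laws converge.

In the limit, $Y$ and $RY'$ have the same law. By the Darmois-Skitovich theorem, the four limits are gaussian. Their variances are equal because the covariance is diagonal in both frames. This common variance is positive because one of the four densities is bounded by $2K$. By lemma 1(iv), the convergence holds in Hellinger distance.

Rescale once more so that a gaussian closest to $Y_1$ is the standard one, with density $\gamma$. Let $h_n:=\mathrm{He}_n\sqrt{\gamma/n!}$ be the orthonormal Hermite functions. Write the square roots of the densities of $Y_1,Y_2,Y_1',Y_2'$ as $a_jh_0+u_j$, $j=1,\dots,4$, with $u_j\perp h_0$. The $u_j$ are even and $a_j\to1$. With $\zeta:=\sum_j\|u_j\|$, we have $\zeta\to0$ and $D\le2\zeta$. The derivative of $h_0$ with respect to scale is a nonzero multiple of $h_2$, so the choice of the closest gaussian gives $u_1\perp h_2$.

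Let $\mathcal R$ be the unitary operator on $L^2(\mathbb R^2)$ induced by $R^{-1}$. Let $\Pi$ project onto the closed span of the $h_k\otimes h_l$ with $k,l\ge1$. Apply $\Pi$ to the difference of the square root densities of $R^{-1}Y$ and $Y'$. Since $\mathcal R$ fixes $h_0\otimes h_0$, we get
$$\|\Pi\mathcal R(a_2u_1\otimes h_0+a_1h_0\otimes u_2)\|\le H+\zeta^2.\tag{5.1}$$

Both $\Pi$ and $\mathcal R$ preserve the total Hermite degree. Let $p$ and $q$ be the cosine and sine of the rotation angle. For even $n\ge2$, the addition formula for Hermite polynomials gives
$$(I-\Pi)\mathcal R(\alpha h_n\otimes h_0+\beta h_0\otimes h_n)=(\alpha p^n+\beta q^n)\,h_n\otimes h_0+(\alpha q^n+\beta p^n)\,h_0\otimes h_n.$$
The squared norm of this function is at most $(p^4+q^4)(\alpha^2+\beta^2)$ if $n\ge4$, and also if $n=2$ and $\alpha=0$. So in equation 5.1, the projection $\Pi$ retains at least the fraction $1-p^4-q^4=2p^2q^2\ge c$ of the squared norm. Hence $\|u_1\|+\|u_2\|\le C(H+\zeta^2)$.

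The standard gaussian in the plane is rotation invariant, and passing to a marginal does not increase Hellinger distance. Therefore $\|u_3\|$ and $\|u_4\|$ are at most $H+2\|u_1\|+2\|u_2\|$. Altogether $\zeta\le C(H+\zeta^2)$. Since $\zeta\to0$, this gives $D\le CH$, a contradiction. ∎

Let $\xi$ have a density proportional to $(\sin(t/4)/t)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. For $\omega\ge1$, put
$$Y^\omega:=e^{\xi/\omega}Y,$$
with $\xi$ independent of $Y$. This removes all frequencies above $\omega$ from the logarithm of the radius. Unimodality limits the amount of nongaussianity that can be removed in this way.

**Lemma 3.** *There is a constant $C_0\ge1$ such that $D\le C_0\big(H(Y^\omega,(RY')^\omega)+1/\omega\big)$.*

**Proof.** Let $x$ be one of the four components, and let $\psi$ be the square root of its density. For $\lambda\ge0$, put
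$$v(\lambda):=H(x,e^\lambda x),\qquad w(\lambda):=\|\psi-\psi(e^\lambda\,\cdot)\|_2.$$
Then $|v(\lambda)-w(\lambda)|\le\lambda$. For a gaussian, $v(\lambda)\le\lambda$. The triangle inequality therefore gives $v(\lambda)\le2\Delta(x)+\lambda$ in general.

Let $k$ be a positive integer with $k\lambda\le1$. The increments $\psi(e^{j\lambda}\,\cdot)-\psi(e^{(j+1)\lambda}\,\cdot)$ are nonnegative, so
$$w(k\lambda)^2\ge\sum_{j=0}^{k-1}e^{-j\lambda}w(\lambda)^2\ge\frac k4\,w(\lambda)^2.$$
Combining these estimates gives
$$H(x,e^\lambda x)\le\frac{4\Delta(x)}{\sqrt k}+5k|\lambda|.$$
This is trivial for $k\lambda>1$, and both sides are even in $\lambda$. So it holds for all real $\lambda$.

The distance $H$ is subadditive over independent components, and $H^2$ is convex. Averaging over $\lambda=\xi/\omega$ thus yields
$$H(Y,Y^\omega)+H(RY',(RY')^\omega)\le\frac{4D}{\sqrt k}+\frac{Ck}\omega.$$
Insert this into lemma 2 by the triangle inequality. For a large enough constant $k$, the term containing $D$ is absorbed on the left. ∎

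## 6 Recovering the Scale

The remaining sources can serve as a unit of length for a given pair. The first step below is a quantitative form of the three-variable argument of Kotlarski (1967) and Letac (1981). The second step divides by a geometric mean, and this is where a large dimension helps.

By a *block*, we mean an orthogonal image of a vector with one or two independent components in $\mathcal U_{2K}$.

**Lemma 4.** *Let $Z=(Z_0,\dots,Z_m)$ and $Z'=(Z_0',\dots,Z_m')$ each consist of independent blocks, with matching dimensions, $m\ge2$, and $Z_0,Z_0'\in\mathbb R^2$. There is a constant $t_0>0$ such that, if $1\le\omega\le t_0m$ and $\rho(Z,Z')\le\eta$, then for some $b>0$,*
$$\mathrm{tv}\big(Z_0^\omega,(bZ_0')^\omega\big)\le Cm^2e^{C\omega^2/m}\eta^{1/4}.$$

**Proof.** We may assume that $\eta$ is small and positive. Scale $Z$ and $Z'$ separately so that $E\log|Z_0|=E\log|Z_0'|=0$. This accounts for $b$.

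Let $\chi_j(t):=E|Z_j|^{it}$, and define $\chi_j'$ likewise. By lemma 1(iii), we can choose $t_0$ so that all these functions have modulus at least $e^{-Ct^2}\ge1/2$ on $[-t_0,t_0]$. On that interval, put $k_j:=\chi_j/\chi_j'$.

If $\sum_j s_j=0$, then $\prod_j|Z_j|^{is_j}$ is a function of $\mathrm{pr}(Z)$ of modulus 1. Hence, for $j\ge1$ and arguments in $[-t_0,t_0]$,
$$k_0(t)k_j(-t)=1+O(\eta),\qquad k_0(s+t)k_1(-s)k_2(-t)=1+O(\eta).$$
It follows that $k_0(s+t)=k_0(s)k_0(t)(1+O(\eta))$. Our scaling gives $k_0(t)=1+O(t^2)$. With $l:=\lceil\eta^{-1/2}\rceil$, we get
$$k_0(t)=k_0(t/l)^l(1+O(l\eta))=1+O(\sqrt\eta).$$
So every $k_j$ equals $1+O(\sqrt\eta)$ on $[-t_0,t_0]$.

Put $M:=\prod_{j=1}^m|Z_j|^{1/m}$, and define $M'$ likewise. Since $EM^{-it}=\prod_{j\ge1}\chi_j(-t/m)$, we have for $|t|\le\omega$
$$|EM^{-it}|\ge e^{-C\omega^2/m},\qquad|EM^{-it}-EM'^{-it}|\le Cm\sqrt\eta.$$
Define complex measures on the circle by $\mu_t(B):=E[|Z_0|^{it};\,\mathrm{pr}(Z_0)\in B]$, and likewise $\mu_t'$. The vector $Z_0/M$ is a function of $\mathrm{pr}(Z)$, so independence gives $\|\mu_tEM^{-it}-\mu_t'EM'^{-it}\|\le2\eta$. Therefore
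$$\|\mu_t-\mu_t'\|\le\zeta:=Cme^{C\omega^2/m}\sqrt\eta\qquad(|t|\le\omega).$$

Let $r$ denote the logarithm of the radius. By Fourier inversion, the law of $Z_0^\omega$ in the coordinates $(r,\text{angle})$ is
$$\frac{dr}{2\pi}\int_{-\omega}^\omega e^{-itr}\,E[e^{it\xi/\omega}]\,\mu_t\,dt.$$
The same formula holds for $Z_0'$. So the two laws differ by at most $L\omega\zeta$ on $|r|\le L$. By Chebyshev's inequality, each has mass at most $C/L^2$ outside this set. Take $L=\eta^{-1/4}$. ∎

**Corollary 1.** *Let $d\ge C/\delta$, and let $Z,Z'$ be as in lemma 4 with $d/3\le m\le d$. Suppose that $Z_0=Y$ and $Z_0'=RY'$ are as in section 5, with $\Delta(Y_1)\ge\delta$. Then*
$$\rho(Z,Z')\ge\eta_*:=d^{-C}e^{-C/(d\delta^2)}.$$

**Proof.** Take $\omega:=2C_0/\delta$, which is at most $t_0m$ by the assumption on $d$. For every $b>0$, lemma 3 applies to $Y$ and $bY'$ and gives $H(Z_0^\omega,(bZ_0')^\omega)\ge\delta/(2C_0)$. Compare this with lemma 4, using $H^2\le2\,\mathrm{tv}$ and $\delta\ge1/d$. ∎

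## 7 Approximate Symmetries

Corollary 1 concerns a rotation that is confined to one plane, with many other sources left to fix the scale. A wrong mixing matrix may involve all sources at once. We bridge this gap with reflections. Changing the sign of a source, in either of two competing models, nearly preserves the law of the direction. Products of these reflections will give a rotation to which the corollary applies.

We use the Solovay-Kitaev theorem in the following form (Kitaev, 1997; Dawson & Nielsen, 2006). There are absolute constants $\varepsilon_0,C$ with this property: if a subset of $\mathrm{SO}(3)$ is closed under inverses and $\varepsilon_0$-dense, then for $0<\tau\le1/2$, every rotation is within $\tau$ of a product of at most $C\log^4(1/\tau)$ of its members.

**Lemma 5.** *There is an absolute constant $\theta_0\in(0,\pi/20]$ with the following property. Let $r,r'\in\mathrm{SO}(3)$ have rotation angles in $[\tau,4\theta_0]$, and let the angle between their axes have sine at least $\tau$. Then every rotation is within $\tau$ of a word of length at most $C\tau^{-4}$ in $r^{\pm1},r'^{\pm1}$.*

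**Proof.** Represent $r,r'$ by unit quaternions near 1, with vector parts $p,p'$. Their commutator is
$$s:=rr'(r'r)^{-1}=1+2(p\times p')(r'r)^{-1},$$
and $(r'r)^{-1}=1+O(\theta_0)$. So the angle of $s$ lies between $c\tau^3$ and $C\theta_0$. Its axis is within $C\theta_0$ of the line through $p\times p'$, which is perpendicular to $p$.

By the Euler angle decomposition, every rotation is within $C\theta_0$ of a word $r^js^kr^l$ with $0\le j,k,l\le C\tau^{-3}$. Choose $\theta_0$ so small that these words are $\varepsilon_0$-dense. Add their inverses and apply the Solovay-Kitaev theorem. ∎

**Theorem 4 (Stability of the Geometric Method).** *There is a constant $C_1$ with the following property. Let $d\ge C_1/\delta$, $S,T\in\mathcal S(d,\delta)$, and $Q\in\mathrm{Gl}(d)$. If*
$$\rho(S,QT)\le\eta\le d^{-C_1}e^{-C_1/(d\delta^2)},$$
*then $\mathrm{err}(Q)\le d^C\eta^{1/5}$.*

**Proof.** We may assume $\eta>0$. The constants in the proof do not depend on $C_1$, which is chosen last.

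*Step 1: Reduction to an orthogonal matrix.* We use the normalization of Tyler (1987). On the hyperplane $\sum_i t_i=0$, the function $E\log\sum_ie^{t_i}S_i^2$ is at least $\max_it_i-C$, so it has a minimum. Multiply each $S_i$ by the corresponding factor $e^{t_i/2}$. By the Lagrange condition and sign symmetry, $\mathrm{pr}(S)$ then has covariance $I/d$. The new standard deviations satisfy
$$\frac1d\le E\frac{S_i^2}{S_i^2+S_j^2}\le\pi K\frac{\sigma_i}{\sigma_j}\qquad(i\ne j),$$
as one sees by integrating over $S_j$ first. So lemma 1(ii) applies. Normalize $T$ in the same way, and adjust $Q$. This changes $\mathrm{err}(Q)$ by a factor of at most $Cd$.

After multiplication by a scalar, $Q=OB$ with $O$ orthogonal, $B$ positive definite, and $\|B\|=1$. Let $\lambda$ be the least eigenvalue of $B$. Let $x$ and $y$ be the coordinates of $T$ along orthonormal eigenvectors for the eigenvalues 1 and $\lambda$. The variable $x/|BT|$ is a coordinate of $\mathrm{pr}(QT)$, so its second moment is within $\eta$ of $1/d=E[x^2/|T|^2]$. Thus
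$$\eta\ge E\Big[\frac{x^2}{|BT|^2}-\frac{x^2}{|T|^2}\Big]\ge(1-\lambda^2)\,E\frac{x^2y^2}{|T|^4}\ge(1-\lambda^2)\,d^{-C}.$$
For the last inequality, scale $T$ so that its least standard deviation is 1. Lemma 1(i) and Markov's inequality then give $|x|,|y|\ge c$ and $|T|^2\le Cd^3$ with probability at least $1/2$.

So $\|B-I\|\le d^C\eta$. By lemma 1(ii), $\rho(S,OT)\le\tau^5$, where $\tau:=d^C\eta^{1/5}$. It suffices to show that $O$ is within $d\tau$ of a signed permutation matrix. For large $C_1$, all bounds of the form $d^C\tau$ below are smaller than $\eta_*$.

*Step 2: The entries of $O$.* For orthogonal $g$, put $\ell(g):=\rho(S,gS)$. Then
$$\ell(gg')\le\ell(g)+\ell(g'),\qquad\ell(g^{-1})=\ell(g),\qquad\ell(g)\le d^C\|g-I\|.$$
The function $\ell$ vanishes on sign changes of coordinates. It is at most $2\tau^5$ on the reflection along any column of $O$, because that reflection preserves the law of $OT$.

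Corollary 1, with $Y=Y'=(S_i,\langle z,S\rangle)$, has the following consequence.

> (∗) Let $z\perp e_i$ be a unit vector with at least $d/3$ zero coordinates besides the $i$th. Then $\ell(g)\ge\eta_*$ for every mixing rotation $g$ in the plane of $e_i$ and $z$.

Fix a column $q$ of $O$. For an index $i$, write $q=e_i\cos\theta+z\sin\theta$ with $\theta\in[0,\pi]$ and a unit vector $z\perp e_i$. The product $g$ of the reflections along $q$ and $e_i$ rotates the plane of $e_i$ and $z$ through $2\theta$, and $\ell(g)\le2\tau^5$. Let $\alpha_i$ be the distance of $2\theta$ from $\frac\pi2\mathbb Z$. We claim that $\alpha_i<\tau$.

Suppose first that $\tau\le\alpha_i\le\theta_0$. Then $r:=g^4$ has rotation angle $4\alpha_i$. Divide the indices other than $i$ into two sets of size at least $d/3$. Write $z=z'+z''$ accordingly, with $|z'|\ge|z''|$. There are two cases.

- Let $|z''|\le\tau$. Some power $r^k$ with $k\le1/\tau$ has an angle within $4\theta_0$ of $\pi/4$. This power is within $C\tau$ of a mixing rotation in the plane of $e_i$ and $z'$.
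- Let $|z''|>\tau$. Conjugating $r$ by a sign change gives a rotation $r'$ in the plane of $e_i$ and $z'-z''$, with $\ell(r')=\ell(r)$. Both rotations act on the span of $e_i,z',z''$ and fix its orthogonal complement. The angle between their axes has sine $2|z'||z''|\ge\tau$. By lemma 5, a word of length at most $C\tau^{-4}$ is within $\tau$ of the rotation through $\pi/4$ in the plane of $e_i$ and $z'$.

In both cases, a mixing rotation in the plane of $e_i$ and $z'$ has $\ell\le C\tau^{-4}\tau^5+d^C\tau<\eta_*$. This contradicts (∗). Hence each $\alpha_i$ is less than $\tau$ or greater than $\theta_0$.

If $|q_j|\le\sin(\theta_0/2)$, then $\alpha_j=2\arcsin|q_j|\le\theta_0$, and so $|q_j|<\tau$. As $|q|=1$, at most $C$ coordinates of $q$ have modulus $\tau$ or more.

Now suppose that $\alpha_i>\theta_0$ for some $i$. Then $g$ is mixing and $\sin\theta\ge c$. So $z$ is within $C\sqrt d\,\tau$ of a unit vector orthogonal to $e_i$ with at most $C$ nonzero coordinates. The rotation through $2\theta$ in the plane of $e_i$ and this vector has $\ell\le d^C\tau$. This again contradicts (∗), and the claim follows.

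Every entry of $O$ is therefore within $\tau$ of $\{0,\pm1/\sqrt2,\pm1\}$.

*Step 3: Rotations through $\pi/4$.* Round the entries of $O$ to this set, obtaining a matrix $O_0$ with $\|O-O_0\|\le d\tau$. The squared length of each column of $O_0$ is a multiple of $1/2$ close to 1, so it equals 1. The columns thus have the form $\pm e_i$ or $(\pm e_i\pm e_j)/\sqrt2$. Their mutual inner products are close to 0 and lie in $\{0,\pm1/2,\pm1/\sqrt2,\pm1\}$, so they vanish.

Orthogonal columns of this form have equal or disjoint supports. After reordering the sources and changing signs, $O_0$ is therefore block diagonal, and each block is either $(1)$ or a rotation through an odd multiple of $\pi/4$.

If a rotation occurs, there are at least $d/2-1\ge d/3$ other blocks. Corollary 1 then gives $\rho(S,O_0T)\ge\eta_*$, whereas lemma 1(ii) gives $\rho(S,O_0T)\le d^C\tau$. So no rotation occurs, and $O_0$ is a signed permutation matrix. ∎

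## 8 Accuracy

It remains to estimate the law of the direction in total variation. We use the minimum distance estimate of Yatracos (1985); see also Devroye and Lugosi (2001, chaps. 6–7). Given $L\ge2$ candidate laws, one of which is within $\eta/4$ of the true law, it selects a candidate within $\eta$ from $C\eta^{-2}\log L$ samples, with probability at least $0.9$.

**Lemma 6.** *Let $0<\eta\le1/2$, $A\in\mathrm{Gl}(d)$, and $S\in\mathcal S(d,\delta)$. From $(d/\eta)^C$ samples of $\mathrm{pr}(AS)$, one can find $\hat A$ and $\hat S\in\mathcal S(d,\delta)$ such that $\rho(AS,\hat A\hat S)\le\eta$ with probability at least $2/3$. With samples of $AS$, the same holds with $\mathrm{tv}$ in place of $\rho$.*

**Proof.** We first bound the condition number. Let $W$ be the matrix whose columns are multiples of the first $d$ observed directions and add up to the next one. If $(F\,|\,s)$ is the matrix of the corresponding $d+1$ source samples, then $W$ is a multiple of $AF\,\mathrm{diag}(F^{-1}s)$.

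With probability at least $0.9$, the entries of $(F\,|\,s)$ have modulus at most $Cd$, and its $d\times d$ minors have modulus at least $d^{-Cd}$. The first bound is Markov's inequality. For the second, write the modulus of a minor as the product of the distances of its columns from the span of their predecessors. By lemma 1(i), each distance is below $t$ with probability at most $Ct$. Take $t=c/d^2$ and use a union bound.

By Cramer's rule, $W^{-1}A$ then has condition number at most $d^{Cd}$. Apply $W^{-1}$ to all further observations and project again. This reduces the problem to the case $\|A\|,\|A^{-1}\|\le d^{Cd}$. With unprojected samples, take $W:=AF$ instead.

Choose a net of these matrices with mesh $\eta d^{-Cd}$, for a larger $C$. Choose also a net of the admissible source laws with mesh $\eta/(8d)$ in total variation. Both nets can be taken of logarithmic size at most $(d/\eta)^C$. For the second, truncate the monotone densities and approximate them by step functions. By lemma 1(ii), one of the resulting mixtures is within $\eta/4$ of $AS$. Now apply the minimum distance estimate. ∎

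**Theorem 5.** *If $d\ge C_1/\delta$, then $N(d,\delta,\varepsilon)\le(d/\varepsilon)^Ce^{C/(d\delta^2)}$.*

**Proof.** Apply lemma 6 with $\eta=(\varepsilon/d)^Ce^{-C/(d\delta^2)}$ for a large $C$. With probability at least $2/3$, we have $\rho(\hat S,\hat A^{-1}AS)\le\eta$. Theorem 4 then gives $\mathrm{err}(\hat A^{-1}A)\le\varepsilon$. ∎

The exponential factor is due to the projection alone.

**Corollary 2.** *For every $d\ge2$, the task of definition 2 can be solved with $(d/(\delta\varepsilon))^C$ unprojected samples.*

**Proof.** Apply lemma 6 with $\eta=(\delta\varepsilon/d)^C$ to obtain $\mathrm{tv}(\hat S,QS)\le\eta$, where $Q=\hat A^{-1}A$. Append $\lceil C_1/\delta^2\rceil$ independent Laplacian sources to both vectors. This leaves their total variation distance unchanged. In the enlarged dimension, theorem 4 gives $\mathrm{err}(Q\oplus I)\le\varepsilon$. A scaled row at distance less than 1 from $e_j$ has a nonzero $j$th entry, so the permutation respects the two blocks. Hence $\mathrm{err}(Q)\le\varepsilon$. ∎

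The lower and upper bounds together give the main result.

**Theorem 6 (Sample Complexity of Geometric ICA).** *Put $N:=N(d,\delta,1/10)$. For $\delta\le\delta_0$ and $d\ge C_1/\delta$,*
$$c\Big(\log d+\frac1{d\delta^2}\Big)\le\log N\le C\Big(\log d+\frac1{d\delta^2}\Big).$$
*Moreover, along any sequence with $d\to\infty$ and $\delta\le\delta_0$, the number $N$ is eventually bounded by a polynomial in $d/\delta$ if and only if $\delta^2d\log d$ is bounded away from zero.*

**Proof.** The first statement follows from theorems 1, 2, and 5.

If $\delta^2d\log d$ is bounded away from zero, then $d\delta\to\infty$, and the first statement gives $\log N=O(\log d)$. Conversely, a polynomial bound and theorem 1 give
$$\min\Big\{\frac1\delta,\frac1{d\delta^2}\Big\}=O\Big(\log\frac d\delta\Big).$$
Since $d\to\infty$, this eventually excludes $d\le1/\delta$. For $d>1/\delta$, it reads $1/(d\delta^2)=O(\log d)$. ∎

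## 9 Conclusion

For the symmetric unimodal sources of definition 1, projection onto the sphere does not cause exponential growth in the dimension. At fixed nongaussianity and accuracy, order $d$ directions are necessary and sufficient for large $d$, and the angular distributions of planar projections contain enough information.

The projection does limit how weak a nongaussianity can be used. As $d\to\infty$, geometric ICA has polynomial sample complexity exactly when $\delta$ is at least of order $(d\log d)^{-1/2}$, whereas ICA from complete samples has no such threshold. For small $\delta$, the required number of directions falls from exponential in $1/\delta$ at $d\asymp1/\delta$ to polynomial in $1/\delta$ at $d\asymp1/\delta^2$.

Our algorithms search over large families of models. We make no claim about their running time or about the convergence of the ordinary geometric algorithm. For $d<C_1/\delta$, we have proved only lower bounds for geometric algorithms. An upper bound in that range, an efficient algorithm near the threshold, and an extension to nonsymmetric sources are left for future work.

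## References

Auddy, A., & Yuan, M. (2025). Large-dimensional independent component analysis: Statistical optimality and computational tractability. *Annals of Statistics, 53*(2).

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing, 36*, 287–314.

Dawson, C. M., & Nielsen, M. A. (2006). The Solovay-Kitaev algorithm. *Quantum Information and Computation, 6*, 81–95.

Devroye, L., & Lugosi, G. (2001). *Combinatorial methods in density estimation*. New York: Springer.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics, 19*, 1257–1272.

Kitaev, A. Yu. (1997). Quantum computations: Algorithms and error correction. *Russian Mathematical Surveys, 52*, 1191–1249.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics, 20*, 69–76.

Laha, R. G. (1958). An example of a nonnormal distribution where the quotient follows the Cauchy law. *Proceedings of the National Academy of Sciences, 44*, 222–223.

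Letac, G. (1981). Isotropy and sphericity: Some characterisations of the normal distribution. *Annals of Statistics, 9*, 408–417.

Mahvari, M. M., & Kramer, G. (2023). Stability of Bernstein's characterization of Gaussian vectors and a soft doubling argument. *IEEE Transactions on Information Theory, 69*(10).

Mesters, G., & Zwiernik, P. (2024). Non-independent components analysis. *Annals of Statistics, 52*, 2506–2528.

Puntonet, C., & Prieto, A. (1995). An adaptive geometrical procedure for blind separation of sources. *Neural Processing Letters, 2*.

Rudelson, M., & Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices, 2015*(19), 9594–9617.

Sokol, A., Maathuis, M. H., & Falkeborg, B. (2014). *Quantifying identifiability in independent component analysis*. arXiv:1401.7899.

Steck, G. P. (1958). A uniqueness property not enjoyed by the normal distribution. *Annals of Mathematical Statistics, 29*, 604–606.

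Theis, F. J., Jung, A., Puntonet, C. G., & Lang, E. W. (2003). Linear geometric ICA: Fundamentals and algorithms. *Neural Computation, 15*, 419–439.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics, 15*, 234–251.

Wintner, A. (1938). *Asymptotic distributions and infinite convolutions*. Ann Arbor, MI: Edwards Brothers.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics, 13*, 768–774.
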